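# HOCUS: Finding the Most Central Nodes at Nearly Instance-Optimal Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling algorithms find the nodes of high betweenness centrality with about $1/\varepsilon$ bidirectional searches, where $\varepsilon$ is the smallest centrality of interest. We ask how much work this task requires on a given graph $G$. The benchmark is the cost $\mathrm{OPT}(G)$ of the best correct algorithm for $G$, which may know both the graph and the answer in advance. We present HOCUS, a progressive sampling algorithm that estimates every centrality within a constant relative error plus $\varepsilon$. On every sparse graph it makes $\tilde O(\varepsilon^{-1/4})\cdot\mathrm{OPT}(G)$ adjacency-list queries, with OPT taken at a constant multiple of $\varepsilon$. A second implementation runs in time $\tilde O(\varepsilon^{-1/2})\cdot\mathrm{OPT}(G)$. Both exponents are the best possible: $1/4$ unconditionally, and $1/2$ under the Orthogonal Vectors Hypothesis.

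**Keywords:** Betweenness Centrality, Instance Optimality, Random Sampling

## 1 Introduction

The betweenness centrality of a node is the probability that it lies on a random shortest path between two random nodes [11]. Computing it exactly takes one graph search per node [5], so on large networks it is estimated from a sample of node pairs [4, 9, 19, 21, 22].

Pellegrina and Vandin [19] point out that additive guarantees are often the wrong goal. Centralities are small and skewed, and the analyst wants the large ones with small *relative* error. Their bounds give constant relative error for all centralities above $\varepsilon$ from about $1/\varepsilon$ samples. Their algorithm SILVAN obtains each sample with a balanced bidirectional search, which often reads only a small part of the graph.

These results adapt the number of samples to the graph. They do not say whether a different method could do far less work on the same graph. We answer this by comparing with all correct algorithms on each input separately.

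**Our contributions.** In this summary the relative error is a constant, $\tilde O$ hides logarithmic factors, and graphs are sparse. Sparsity is not needed when $\mathrm{OPT}(G)<|V|/50$.

- We characterize $\mathrm{OPT}(G)$ by a linear program, up to constant factors in cost and accuracy (Section 4.1). Every correct algorithm must rule out a hidden hub that would attract many shortest paths, and ruling it out is enough to verify a known answer.
- We give an algorithm, HOCUS (*Hunting nOdes of high Centrality Using Stars*), that knows nothing about $G$ and makes $\tilde O(\varepsilon^{-1/4})\,\mathrm{OPT}(G)$ queries (Sections 4.2 and 4.3). A second implementation takes time $\tilde O(\varepsilon^{-1/2})\,\mathrm{OPT}(G)$ (Section 4.4).
- We prove that no algorithm achieves an exponent below $1/4$, even if it only estimates the largest centrality (Section 5). A standard reduction shows that the exponent $1/2$ for time is conditionally optimal.

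## 2 Related work

Sample sizes for betweenness have been bounded with the VC-dimension [21], Rademacher averages [9, 22] and adaptive union bounds [4]. SILVAN [19] adds non-uniform and relative bounds. We reuse its observation that the centralities sum to the average path length, and its geometric schedule. Borassi and Natale [4] introduced balanced bidirectional search to this problem and analysed it on random graph models.

Instance optimality is due to Fagin, Lotem and Naor [10]. The closest result to ours is that of Haeupler et al. [12]: bidirectional Dijkstra is instance-optimal for *one given pair* in weighted multigraphs. We adopt their model and their idea of rewiring unread edges into a shortcut. Bertram et al. [2] and Požar [20] study that problem on simple graphs. Thorup and Wang [23] prove instance optimality for the PageRank of a given node. These lower bounds do not apply to betweenness, where an algorithm need not find any particular shortest path. We know of no published instance-wise bound for betweenness.

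Several tools are borrowed. Our linear program is a form of randomized certificate complexity [1]. Our estimator uses Hoeffding's decomposition [16], with a cancellation like that of multi-index Monte Carlo [13]. Charging a bidirectional search to a vertex cover is an idea of Chen et al. [6]. Section 4.4 uses Adaptive A* [17], with early stopping as in [15], and analyses it with the record argument behind Cohen's least-element lists [8].

## 3 Preliminaries

### 3.1 Graphs and Betweenness Centrality

Let $G=(V,E)$ be directed or undirected, with $V=\{1,\dots,n\}$, $n\ge4$, and positive edge lengths. Loops and parallel edges are allowed. Distances are written $d(s,t)\in[0,\infty]$.

Let $f_v(s,t)$ be the fraction of shortest $s$–$t$ paths that have $v$ as an internal node, or $0$ if there is no path. The betweenness centrality of $v$ is
$$b(v)=\frac1{n^2}\sum_{s,t\in V}f_v(s,t).$$
The other common normalization differs by the known factor $n/(n-1)$. We use a relative guarantee in the style of [14, 18].

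**Definition 3.1.** A vector $\tilde b$ is an *$(\eta,\varepsilon)$-approximation* if $|\tilde b(v)-b(v)|\le\eta\, b(v)+\varepsilon$ for all $v$.

Such a vector has relative error at most $2\eta$ at every node with $b(v)\ge\varepsilon/\eta$. Algorithms output only its nonzero entries.

Bidirectional search rests on the following standard fact.

**Lemma 3.2.** *Let $x,y\in[0,\infty]$. Let $H$ consist of the edges leaving nodes $u$ with $d(s,u)<x$ and the edges entering nodes $v$ with $d(v,t)<y$. Then $x+y\ge d(s,t)$ if and only if $x+y\ge d_H(s,t)$. In that case $H$ contains all shortest $s$–$t$ paths.*

Indeed, an $s$–$t$ path that uses an edge outside $H$ is longer than $x+y$.

### 3.2 Probes and Instance Optimality

An algorithm knows $n$ and reads the graph through *probes*. Each node $u$ owns $1+\deg^+(u)$ *out-probes*. The first returns its out-degree, and each of the others returns the head and length of one edge of its out-list. *In-probes* are symmetric. A request for a list entry that does not exist is treated as the degree probe. In an undirected graph the two lists coincide, and we regard each possible query as both an out-probe and a distinct in-probe.

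**Definition 3.3.** An algorithm is *$\varepsilon$-correct* if, on every graph of the given kind (directed or undirected), it returns a $(1/2,\varepsilon)$-approximation with probability at least $9/10$. We let $\mathrm{OPT}_\varepsilon(G)$ be the infimum, over $\varepsilon$-correct algorithms, of the expected number of probes made on $G$. Every run is charged at least one probe.

The competing algorithm may be designed for $G$, and its computation is free. In our own time bounds, arithmetic operations and random draws have unit cost.

## 4 HOCUS: Nearly Instance-Optimal Estimation of Betweenness Centralities

Section 4.1 characterizes OPT and derives the inequality behind our upper bounds. Section 4.2 describes the algorithm. Sections 4.3 and 4.4 give two implementations of its main subroutine. The proofs are in the Appendix.

### 4.1 Instance-wise Bounds via Hidden Hubs

A *marking* is a set $M$ of probes. Distances to and from a probe are those of its owner. Let $r^+(s)$ be the distance from $s$ to the nearest marked out-probe, and $r^-(t)$ the distance from the nearest marked in-probe to $t$. Either may be infinite. The marking *captures* $(s,t)$ if
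$$r^+(s)+r^-(t)<d(s,t).$$
If the marked probes concealed very short links to a common hub, every captured pair would travel through that hub. Let $\phi(M)$ be the fraction of the $n^2$ pairs that are captured.

**Definition 4.1.** A *$\lambda$-guard* is a nonnegative weighting $q$ of the probes such that $q(M)\ge1$ whenever $\phi(M)>\lambda$. The least total weight of a $\lambda$-guard is $\tau_\lambda(G)$.

**Theorem 4.2.** *For every graph $G$ and $0<\varepsilon\le1/2$,*
$$\min\Big\{\frac n{50},\ \frac{\tau_{6\varepsilon}(G)}8\Big\}\ \le\ \mathrm{OPT}_\varepsilon(G)\ \le\ 4\,\tau_\varepsilon(G).$$

Weight $1$ on every out-probe is a guard, so $\tau_\lambda\le n+2|E|$. Hence
$$\tau_{6\varepsilon}(G)=O(\mathrm{OPT}_\varepsilon(G))\qquad\text{if } |E|=O(n)\ \text{ or }\ \mathrm{OPT}_\varepsilon(G)<n/50. \tag{1}$$
In the remaining case a factor $O(1+|E|/n)$ is lost.

Theorem 4.2 covers simple unweighted inputs, but its competitor must also be correct on weighted multigraphs. For undirected graphs of bounded degree this requirement can be dropped.

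**Proposition 4.3.** *Let $G$ be simple, undirected and unweighted, with maximum degree $\Delta\ge2$, and let $\varepsilon\ge\Delta^2/n$. An algorithm that is required to be $\varepsilon$-correct only on simple unweighted graphs makes $\Omega(\tau_{7\varepsilon}(G)/\Delta^3)$ expected probes on $G$.*

We now show that a small guard makes searches cheap. Fix an optimal $\lambda$-guard $q$ of weight $\tau$. It appears only in the analysis. Its *core* is $\mathcal K=\{e:q_e>1/4\}$, so $|\mathcal K|\le4\tau$. A marking is *light* if $q(M)<1/2$.

Order the out-probes reachable from $s$ by distance, then by owner, then by position. Dijkstra's algorithm can make them in this order. A probe is *near* $s$ if it appears in this order before every marked probe. Define the order of $t$ and the in-probes near $t$ symmetrically. With $e$ ranging over probes near $s$ and $e'$ over probes near $t$, set
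$$\begin{aligned}
N^+(s,t)&=\{e\notin\mathcal K:\ d(s,e)+r^-(t)<d(s,t)\},\\
N^-(s,t)&=\{e'\notin\mathcal K:\ r^+(s)+d(e',t)<d(s,t)\},\\
\mathcal C(s,t)&=\{(e,e'):\ e,e'\notin\mathcal K,\ \ d(s,e)+d(e',t)<d(s,t)\}.
\end{aligned}$$
The members of $\mathcal C(s,t)$ are states in which a bidirectional search cannot yet stop.

**Lemma 4.4.** *Mark each probe independently with probability $1/W$, where $W>1$, and let $(s,t)$ be an independent uniform pair. Then*
$$\mathbb E\big[\mathbf 1_{\rm light}\,|N^\pm(s,t)|\big]\le\lambda W,\qquad \mathbb E\big[\mathbf 1_{\rm light}\,|\mathcal C(s,t)|\big]\le\lambda W^2 .$$
*Moreover, the expected number of out-probes near any fixed node is at most $W$, and likewise for in-probes.*

The second inequality is a trade-off between the two sides of a search. Outside the core, $a$ probes at one endpoint leave on average $\lambda W^2/a$ to be made at the other. It therefore pays to let many pairs share an endpoint.

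### 4.2 HOCUS

#### 4.2.1 Sampling Stars

A *star* consists of $k$ pairs that share a uniformly random source, or a uniformly random target, and whose other endpoints are independent and uniform.

Draw independent uniform nodes $s_i,t_j,s_{ij},t_{ij}$ for $i,j\le k$. For $F:V^2\to[0,1]$ define
$$\hat F=\frac1{k^2}\sum_{i,j}\big[F(s_{ij},t_j)+F(s_i,t_{ij})-F(s_i,t_j)\big]. \tag{2}$$
The pairs in (2) form $3k$ stars. The subtracted term cancels the leading error caused by the shared endpoints.

**Lemma 4.5.** *If $F$ has mean $\mu$, then $\mathbb E\hat F=\mu$ and $\operatorname{Var}\hat F\le3\mu/k^2$.*

#### 4.2.2 HOCUS algorithm

HOCUS draws a random marking, never searches past a mark, and discards the captured pairs. Let $f^M_v$ equal $f_v$ on uncaptured pairs and $0$ on captured ones. To *evaluate* a star is to count its captured pairs and to compute the sum of $f_v^M$ over its pairs for every $v$.

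Each implementation of this step comes with a cost measure and a bound $B(W,S)$. They satisfy, for $S$ stars drawn independently of the marking,
$$\mathbb E[\mathbf 1_{\rm light}\cdot\text{cost}]\le B(W,S)\qquad\text{whenever }W\ge8\tau. \tag{3}$$

> **Algorithm 1: HOCUS**
>
> **Input:** $G$; $0<\varepsilon\le\eta\le1/2$; $\delta\in(0,1)$.
>
> Set $\lambda=\varepsilon/8$ and $k=\lceil10/\sqrt{\eta\varepsilon}\,\rceil$. For $i=1,2,\dots$ run an independent round:
>
> 1. Set $W=1.2^i$. Let $J$ be the least odd integer with $J\ge\log_2\big(48\cdot2^iW/(\lambda\delta)\big)$.
> 2. Mark each probe independently with probability $1/W$. Coins are flipped when first needed.
> 3. Draw $J$ independent copies of the sample in (2) and evaluate their $3kJ$ stars. Abandon the round if the cost exceeds $8B(W,3kJ)$.
> 4. Let $\tilde b(v)$ be the median of the $J$ estimates for $F=f_v^M$. Let $\tilde\phi$ be the median for the indicator of capture.
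> 5. If $\tilde\phi\le2.5\lambda$, return $\tilde b$.

**Proposition 4.6.** *With probability at least $1-\delta$, HOCUS returns an $(\eta,\varepsilon)$-approximation. Each round with $W\ge8\tau$ returns with probability at least $1/2$.*

From now on $\tau=\tau_{\varepsilon/8}(G)$ and $\Lambda=\log(\tau/(\varepsilon\delta))$.

### 4.3 Upper Bound to the Number of Probes

The first implementation is a balanced bidirectional search that remembers all answers within a round and balances only the *new* probes.

For a pair $(s,t)$, keep pointers $e$ and $e'$ into the orders of $s$ and $t$. An exhausted order gives distance $\infty$. Repeatedly apply the first rule that fits.

1. If $d(s,e)+d(e',t)\ge d(s,t)$, stop. The pair is not captured. By Lemma 3.2 the test can be made from the answers so far, and they contain all shortest paths.
2. If both $e$ and $e'$ are marked, stop. The pair is captured.
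3. If one of them is unmarked and has been made before, advance its pointer.
4. Otherwise make each unmarked probe among $e,e'$.

The cost is the number of probes made.

**Lemma 4.7.** *This implementation satisfies (3) with $B(W,S)=W+4SW\big(\sqrt{k\lambda}+k\lambda\big)$.*

We can now state the main result.

**Theorem 4.8.** *On every graph, this implementation of HOCUS makes $O\big(\eta^{-3/4}\varepsilon^{-1/4}\,\tau\Lambda\big)$ probes in expectation. If $|E|=O(n)$ or $\mathrm{OPT}_{\varepsilon/48}(G)<n/50$, this is*
$$O\big(\eta^{-3/4}\,\varepsilon^{-1/4}\,\Lambda\big)\cdot\mathrm{OPT}_{\varepsilon/48}(G).$$

### 4.4 Upper Bound to the Running Time

Rule 3 costs no probes, but it costs time, because every pair may traverse the core again. The second implementation scans each core probe only $O(\log k)$ times per star in expectation. We describe it for a star $(s_1,t),\dots,(s_k,t)$. For a common source, reverse the edges.

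Call a node *out-marked* if it owns a marked out-probe, and *in-marked* likewise. One degree probe and one biased coin decide this when the node is first met in the round.

First run Dijkstra's algorithm backward from $t$, scanning the nodes at distance less than $r=r^-(t)$. If $r=\infty$, no pair is captured and all paths into $t$ have been read. Otherwise define
$$d^*(u)=\min\{d(u,t),\ r^+(u)+r\}.$$
We maintain a lower bound $g\le d^*$, initially $g(u)=\min\{d(u,t),r\}$. A node is *exact* if $g(u)=d^*(u)$. For each source $s$ in the order drawn, run one *phase*:

1. Run A* from $s$ with key $d(s,u)+g(u)$, preferring exact nodes in ties. Stop on extracting an exact node, whose key is then $d^*(s)$. If the queue empties, $d^*(s)=\infty$.
2. Set $g(u)=d^*(s)-d(s,u)$ at each scanned node, and update the set of exact nodes.

Finally, run one pass of Brandes's accumulation [5] towards $t$ on the scanned edges, counting only the uncaptured sources. The cost is the number of probes in the scanned lists, counted with repetition.

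**Lemma 4.9.** *This implementation evaluates a star correctly with $O(k+\text{cost})$ arithmetic, heap and dictionary operations. It satisfies (3) with $B(W,S)=SW(2+\ln k+k\lambda)$.*

**Theorem 4.10.** *On every graph, this implementation of HOCUS has expected running time*
$$O\Big(\Big(\frac{\tau}{\sqrt{\eta\varepsilon}}+\frac1{\eta\varepsilon}\Big)\Lambda^3\Big).$$
*If $\varepsilon\ge n^{-2}$, and $|E|=O(n)$ or $\mathrm{OPT}_{\varepsilon/48}(G)<n/50$, this is*
$$O\big(\eta^{-1}\varepsilon^{-1/2}\Lambda^3\big)\cdot\mathrm{OPT}_{\varepsilon/48}(G).$$

## 5 Optimality of the Exponents

Instance optimality up to logarithmic factors is impossible for this problem, and Theorem 4.8 has the right exponent.

**Theorem 5.1.** *Fix $\gamma>0$ and $C\ge1$. For a sequence of values $\varepsilon\to0$ the following holds. Every algorithm that returns a $(1/10,\varepsilon)$-approximation with probability $9/10$ on all directed graphs makes at least*
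$$\varepsilon^{-1/4+\gamma}\cdot\mathrm{OPT}_{\varepsilon/C}(G)$$
*expected probes on some graph $G$ with $|E|=O(n)$, $n=\varepsilon^{-O(1)}$ and $\max_vb(v)\le11\varepsilon$. This remains true if the algorithm only has to approximate $\max_vb(v)$.*

The hard graphs have $R\approx\varepsilon^{-1/2}$ blocks of sources and targets, and all blocks route through one shared matrix. One block may hide a parity pattern that doubles the centrality of a node. Looking for it costs about as much as reading $R$ rows. An algorithm that knows the matrix needs to check only about $\sqrt R$ rows and columns, because a pair is affected only if both one of its rows and one of its columns were altered.

For time we use the Orthogonal Vectors Hypothesis, which follows from the randomized Strong Exponential Time Hypothesis [24]. It states that detecting an orthogonal pair between two sets of $N$ Boolean vectors of dimension $N^{o(1)}$ takes randomized time $N^{2-o(1)}$. The reduction below is of a known type [3, 7], and it uses the extreme value $\varepsilon=n^{-2}$.

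**Proposition 5.2.** *Fix $\gamma>0$ and $C\ge1$. Under this hypothesis, no algorithm is $\varepsilon$-correct for all $\varepsilon\ge n^{-2}$ and has expected time $\varepsilon^{-1/2+\gamma}n^{o(1)}\,\mathrm{OPT}_{\varepsilon/C}(G)$ on all sparse directed graphs.*

## 6 Conclusions

We determined how much harder it is to find the central nodes of a sparse graph than to verify them. The gap is $\varepsilon^{-1/4\pm o(1)}$ in probes and, conditionally, $\varepsilon^{-1/2\pm o(1)}$ in time.

Our upper bounds hold for both kinds of graphs, while the hard instances are directed, so undirected graphs may admit smaller exponents. The optimal dependence on $\eta$ is also open. The constants have not been tuned, and we report no experiments.

## References

1. S. Aaronson. Quantum certificate complexity. *JCSS* 74, 2008.
2. C. Bertram, M. V. Jensen, M. Thorup, H. Wang, S. Yan. Instance-optimality of bidirectional Dijkstra on simple graphs. arXiv:2608.24380.
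3. M. Borassi, P. Crescenzi, M. Habib. Into the square. *ENTCS* 322, 2016.
4. M. Borassi, E. Natale. KADABRA is an adaptive algorithm for betweenness via random approximation. *ACM JEA* 24, 2019.
5. U. Brandes. A faster algorithm for betweenness centrality. *J. Math. Sociol.* 25, 2001.
6. J. Chen, R. Holte, S. Zilles, N. Sturtevant. Front-to-end bidirectional heuristic search with near-optimal node expansions. *IJCAI*, 2017.
7. A. Abboud, F. Grandoni, V. Vassilevska Williams. Subcubic equivalences between graph centrality problems, APSP and diameter. *SODA*, 2015.
8. E. Cohen. Size-estimation framework with applications to transitive closure and reachability. *JCSS* 55, 1997.
9. C. Cousins, C. Wohlgemuth, M. Riondato. Bavarian: betweenness centrality approximation with variance-aware Rademacher averages. *KDD*, 2021.
10. R. Fagin, A. Lotem, M. Naor. Optimal aggregation algorithms for middleware. *JCSS* 66, 2003.
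11. L. Freeman. A set of measures of centrality based on betweenness. *Sociometry* 40, 1977.
12. B. Haeupler, R. Hladík, V. Rozhoň, R. Tarjan, J. Tětek. Bidirectional Dijkstra's algorithm is instance-optimal. *SOSA*, 2025; corrected version arXiv:2410.14638.
13. A.-L. Haji-Ali, F. Nobile, R. Tempone. Multi-index Monte Carlo: when sparsity meets sampling. *Numer. Math.* 132, 2016.
14. S. Har-Peled, M. Sharir. Relative $(p,\varepsilon)$-approximations in geometry. *Discrete Comput. Geom.* 45, 2011.
15. C. Hernández, X. Sun, S. Koenig, P. Meseguer. Tree Adaptive A\*. *AAMAS*, 2011.
16. W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19, 1948.
17. S. Koenig, M. Likhachev. Adaptive A\*. *AAMAS*, 2005.
18. Y. Li, P. Long, A. Srinivasan. Improved bounds on the sample complexity of learning. *JCSS* 62, 2001.
19. L. Pellegrina, F. Vandin. SILVAN: estimating betweenness centralities with progressive sampling and non-uniform Rademacher bounds. *ACM TKDD*, 2023; arXiv:2106.03462.
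20. M. Požar. On the instance optimality of bidirectional Dijkstra's algorithm. arXiv:2608.26952.
21. M. Riondato, E. Kornaropoulos. Fast approximation of betweenness centrality through sampling. *Data Min. Knowl. Discov.* 30, 2016.
22. M. Riondato, E. Upfal. ABRA: approximating betweenness centrality in static and dynamic graphs with Rademacher averages. *ACM TKDD* 12, 2018.
23. M. Thorup, H. Wang. Instance-optimality of bidirectional PageRank estimation. arXiv:2512.16087.
24. R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theor. Comput. Sci.* 348, 2005.

## A Appendix

### A.1 Proofs of Section 4.1

**Proof of Theorem 4.2, lower bound.** Let $\mathcal A$ be $\varepsilon$-correct, with expected cost $Q$ on $G$ and $1\le Q\le n/50$. For a degree probe $e$, let $p_e$ be the probability that $\mathcal A$ asks for that degree on $G$. For any other probe, let $p_e$ be the probability that $\mathcal A$ reads its edge from either end. An edge belongs to at most four probes, so $\sum_ep_e\le4Q$. It suffices to show that $q=2p$ is a $6\varepsilon$-guard.

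Fix $M$ with $q(M)<1$. Choose a uniform node $h$, and let $h'=(h\bmod n)+1$. We build two graphs.

- In $G_0$, every edge end at $h$ is moved to $h'$. Then $h$ is isolated and $b_{G_0}(h)=0$.
- In $G_1$, every edge $(u,v)$ with a marked probe is replaced by $(u,h)$ and $(h,v)$, which take its positions in the lists of $u$ and $v$. We also append $(u,h)$ if the out-degree probe of $u$ is marked, and $(h,v)$ if the in-degree probe of $v$ is marked. All new edges have length $\zeta>0$.

Follow a shortest path of $G$ from $s$ to its nearest marked out-probe, stopping early if the next edge was replaced. The node reached has a new edge to $h$, so $d_{G_1}(s,h)\le r^+(s)+\zeta$. Likewise $d_{G_1}(h,t)\le r^-(t)+\zeta$. A path of $G_1$ that avoids $h$ is a path of $G$. So for small enough $\zeta$, all shortest paths in $G_1$ of every captured pair contain $h$.

Run $\mathcal A$ on $G$, $G_0$ and $G_1$ with the same random bits, independent of $h$. Consider four events.

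1. On $G$ it reads an edge or a degree that has a marked probe. The probability is at most $p(M)<1/2$.
2. On $G$ it probes $h$ or $h'$, or receives $h$ as an answer. The probability is at most $3Q/n\le0.06$.
3. The node $h$ is an endpoint of more than a third of the captured pairs. The probability is at most $6/n\le0.12$.
4. It errs on $G_0$ or on $G_1$. The probability is at most $0.2$.

With positive probability none occurs. The three runs then coincide, and $b_{G_1}(h)\ge\frac23\phi(M)$. Their common output satisfies $\frac13\phi(M)-\varepsilon\le\tilde b(h)\le\varepsilon$. Hence $\phi(M)\le6\varepsilon$. ∎

**Proof of Theorem 4.2, upper bound.** Let $q$ be an optimal $\varepsilon$-guard of $G$. On an input $G'$ with $n$ nodes, make each probe $e$ of $G$ independently with probability $\min\{1,3q_e\}$. If all answers agree with $G$, output $b_G$. In every other case, read the whole input and compute exactly. The expected cost on $G$ is at most $1+3\tau_\varepsilon$. This is at most $4\tau_\varepsilon$, because marking everything captures a fraction $1-1/n>\varepsilon$, which gives $\tau_\varepsilon\ge1$.

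Let $M$ be the set of probes of $G$ that are answered differently in $G'$. If $q(M)\ge1$, a difference is found with probability at least $1-e^{-3}>9/10$. Otherwise $\phi(M)\le\varepsilon$. For an uncaptured pair, Dijkstra's algorithm behaves identically in $G$ and $G'$ below radius $r^+(s)$ from $s$ and below radius $r^-(t)$ to $t$. The subgraph $H$ of Lemma 3.2 is therefore the same in both graphs, and so are the shortest paths. Thus $|b_G(v)-b_{G'}(v)|\le\varepsilon$ for all $v$. ∎

**Proof of Proposition 4.3.** If $Q>n/(50\Delta)$, use $\tau_{7\varepsilon}\le n(\Delta+1)$. Otherwise we modify the lower-bound proof. Let $p_e$ be the probability that $\mathcal A$ probes a node within distance $2$ of the owner of $e$. Then $\sum_e p_e=O(\Delta^3Q)$.

In $G_0$, delete the edges at $h$. In $G_1$, make $h$ adjacent to every other node within distance $2$ of a marked probe. Event 1 becomes the probing of such a node. Event 2 becomes the probing of $h$ or of a neighbour of $h$ in $G$, with probability at most $(\Delta+1)Q/n\le0.06$.

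The route through $h$ has length at most
$$\max\{r^+(s)-1,1\}+\max\{r^-(t)-1,1\}\le\max\{r^+(s)+r^-(t),\,2\}.$$
The same argument therefore bounds the fraction of captured pairs at distance above $2$ by $6\varepsilon$. The other captured pairs form a fraction at most $\Delta^2/n\le\varepsilon$. ∎

**Proof of Lemma 4.4.** Fix $(s,t)$. Map each triple $(M,e,e')$ with $M$ light and $(e,e')\in\mathcal C(s,t)$ to $M'=M\cup\{e,e'\}$. Then $M'$ captures $(s,t)$. Also $q(M')<1$, since neither probe is in the core.

In $M'$, the probe $e$ is the first marked probe in the order of $s$, and $e'$ is the first in the order of $t$. Neither belongs to $M$. So the map is injective, and $\Pr[M]\le W^2\Pr[M']$. It follows that
$$\mathbb E_M\big[\mathbf 1_{\rm light}|\mathcal C(s,t)|\big]\le W^2\Pr_M\big[q(M)<1\text{ and }M\text{ captures }(s,t)\big].$$
Averaged over $(s,t)$, the right side is $W^2\,\mathbb E[\mathbf 1_{q(M)<1}\,\phi(M)]\le\lambda W^2$, because $q$ is a guard.

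Adding one probe instead of two proves the bounds for $N^\pm$. Finally, the $j$-th probe of an order is near with probability $(1-1/W)^j$, and these probabilities sum to less than $W$. ∎

### A.2 Proofs of Section 4.2

**Proof of Lemma 4.5.** Write $F(s,t)=\mu+F_1(s)+F_2(t)+F_{12}(s,t)$, where each component has mean zero in each of its arguments. The terms $F_1(s_i)$ and $F_2(t_j)$ cancel in (2), leaving
$$\hat F-\mu=\frac1{k^2}\sum_{i,j}\big[F_1(s_{ij})+F_2(t_{ij})+F_{12}(s_{ij},t_j)+F_{12}(s_i,t_{ij})-F_{12}(s_i,t_j)\big].$$
All $5k^2$ terms have mean zero. For any two of them, some variable occurs in only one, so they are uncorrelated. Hence
$$k^2\operatorname{Var}\hat F=\mathbb EF_1^2+\mathbb EF_2^2+3\,\mathbb EF_{12}^2\le3\operatorname{Var}F\le3\mu.\qquad∎$$

**Proof of Proposition 4.6.** Consider round $i$ as if it were never abandoned, and condition on $M$. Call an estimate of a mean $\mu$ *accurate* if its error is at most $\eta\mu+\lambda$. We have $k^2\ge12/(\eta\lambda)$. By Lemma 4.5 and Chebyshev's inequality, one copy of (2) is inaccurate with probability
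$$p\le\frac{3\mu}{k^2(\eta\mu+\lambda)^2}\le\min\Big\{\frac1{16},\frac{\mu}{4\lambda}\Big\}.$$
The median of $J$ copies is then inaccurate with probability at most $(4p)^{J/2}\le4\mu\,2^{-J}/\lambda$.

For an uncaptured pair, $\sum_vf_v(s,t)$ is the average number of internal nodes of its shortest paths. By Lemma 3.2, each edge of such a path belongs to a probe near $s$ or near $t$. By Lemma 4.4, the means of all estimated functions, including the capture indicator, therefore have expected sum at most $1+2W\le3W$. So some median of the round is inaccurate with probability at most
$$12W\,2^{-J}/\lambda\le\delta\,2^{-i-2}.$$
These probabilities sum to less than $\delta$.

Suppose a round with accurate medians returns. Then $\phi(M)/2-\lambda\le\tilde\phi\le2.5\lambda$, so $\phi(M)\le7\lambda$. The mean of $f_v^M$ lies in $[b(v)-\phi(M),\,b(v)]$. Hence $|\tilde b(v)-b(v)|\le\eta b(v)+8\lambda=\eta b(v)+\varepsilon$.

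Now let $W\ge8\tau$. Since $\mathbb E\,q(M)\le1/8$, the marking is light with probability at least $3/4$. By (3), it is light and the budget is exceeded with probability at most $1/8$. Some median is inaccurate with probability at most $1/8$. A light marking has $\phi(M)\le\lambda$, and an accurate $\tilde\phi$ is then at most $2.5\lambda$. The round therefore returns with probability at least $1/2$. In particular, HOCUS stops almost surely. ∎

### A.3 Proofs of Section 4.3

**Proof of Lemma 4.7.** Put $a=W\sqrt{k\lambda}$. We construct a set $Z$ such that every use of rule 4 makes a new probe of $Z$. The cost is then at most $2|Z|$.

Start with $Z=\mathcal K$. For a star with common source $s$, add the first $\lfloor a\rfloor$ non-core probes in the order of $s$. For each of its pairs, add $N^+(s,t)$ and $N^-(s,t)$. Also add every $e'$ that occurs in more than $a$ members of $\mathcal C(s,t)$. There are at most $|\mathcal C(s,t)|/a$ such probes. Treat stars with a common target symmetrically.

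Consider a use of rule 4 in a star with common source. Pointers never pass a mark. So each unmarked probe among $e,e'$ is near its endpoint, and it is new because rule 3 did not apply. There are three cases.

- If $e'$ is marked, then $d(e',t)=r^-(t)$, so $e\in\mathcal K\cup N^+(s,t)$. The case of a marked $e$ is symmetric.
- If neither is marked, and either $e\in Z$ or $e'\in\mathcal K$, there is nothing to prove.
- Otherwise $e$ is a non-core probe preceded by at least $\lfloor a\rfloor$ others. Each of these, and $e$ itself, forms a member of $\mathcal C(s,t)$ with $e'$. So $e'\in Z$.

Every sampled pair is uniform and independent of $M$. Lemma 4.4 gives
$$\mathbb E[\mathbf 1_{\rm light}|Z|]\le4\tau+S\Big(a+2k\lambda W+\frac{k\lambda W^2}a\Big)\le\frac W2+2SW\big(\sqrt{k\lambda}+k\lambda\big).\qquad∎$$

**Proof of Theorem 4.8.** Since $\varepsilon\le\eta$, we have $k\lambda\le2$. The budget of a round is therefore
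$$O\big(JWk^{3/2}\lambda^{1/2}\big)=O\big(JW\eta^{-3/4}\varepsilon^{-1/4}\big),\qquad J=O\big(\log(W/(\varepsilon\delta))\big).$$
Let $i^*$ be the first round with $W\ge8\tau$. The budgets up to $i^*$ sum to a constant times the budget of round $i^*$. Round $i^*+j$ is reached with probability at most $2^{-j}$, and its budget is larger by a factor $O(1.2^j(j+1))$. The expected total is thus a constant times the budget of round $i^*$. The second claim follows from (1). ∎

### A.4 Proofs of Section 4.4

**Proof of Lemma 4.9.** The backward search scans only probes near $t$, at most $W$ in expectation. This settles the case $r=\infty$, so let $r<\infty$.

The backward search determines $d(u,t)$ whenever it is at most $r$. Initially a node is exact if and only if $d(u,t)\le r$ or it is out-marked, so the initial exact nodes are recognizable.

Call a function $g$ *consistent* if $g(u)\le\ell+g(v)$ for every edge $(u,v)$ of length $\ell$. Both $d^*$ and the initial $g$ are consistent. If $d^*(u)<\infty$, an *optimal route* from $u$ is a shortest path to $t$ or to the nearest out-marked node, whichever attains $d^*(u)$. Along it $d^*$ decreases by exactly the edge lengths, and its last node is exact.

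*One phase.* Assume that $g\le d^*$ is consistent and that the exact nodes are known. We claim that the phase scans exactly
$$U=\{u:\ d(s,u)+g(u)<d^*(s)\}.$$
An exact node has $d(s,u)+g(u)\ge d^*(s)$, so it is not in $U$. By consistency, $d(s,u)+g(u)$ does not decrease along shortest paths from $s$. So A* first scans the nodes of $U$, once each and with correct distances.

If $d^*(s)=\infty$, every remaining node in the queue has $g=\infty$ and is exact. Otherwise consider an optimal route from $s$. Its nodes satisfy $d(s,u)+d^*(u)=d^*(s)$, so its inexact nodes lie in $U$. Its first exact node is therefore in the queue with key $d^*(s)$, the smallest key still possible. The phase stops as claimed.

The update replaces $g$ by $\max\{g,\ d^*(s)-d(s,\cdot)\}$ on the nodes reachable from $s$. This preserves consistency and the inequality $g\le d^*$.

If $d^*(s)=\infty$, all of $U$ becomes exact. Otherwise $u\in U$ becomes exact if and only if some path through $U$ joins it to a previously exact node $w$ and has length $g(u)-g(w)$. Such a path gives $d^*(u)\le g(u)$. Conversely, if $u$ becomes exact, an optimal route from $u$, cut at its first previously exact node, is such a path. One backward Dijkstra search over the edges just scanned, started from the previously exact heads $w$ with labels $g(w)$, finds these nodes.

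*The output.* Let $H$ consist of all edges in the scanned lists. If $(s_i,t)$ is uncaptured, then $d^*(s_i)=d(s_i,t)$. Every node with $d(s_i,u)<d(s_i,t)-r$ ends with $g(u)>r$, so it was scanned in some phase. By Lemma 3.2, $H$ contains all shortest paths of the pair, and $d_H(s_i,t)=d^*(s_i)$. If the pair is captured, then $d_H(s_i,t)\ge d(s_i,t)>d^*(s_i)$. One search from $t$ in $H$ thus identifies the uncaptured pairs, and Brandes's accumulation gives the required sums. The number of operations is $O(k+\text{cost})$.

*The cost.* Fix $M$, $t$ and a node $u$. Let $z_i=d^*(s_i)-d(s_i,u)$, with $z_i=-\infty$ if $u$ is unreachable from $s_i$. These values are independent and identically distributed. Phase $i$ scans $u$ only if $z_i>\max_{j<i}z_j$, which has probability at most $1/i$. Core probes therefore contribute at most $4\tau(1+\ln k)\le W(1+\ln k)$ in expectation.

A scanned node was not initially exact, so it has $g(u)\ge r$. Hence $d(s_i,u)+r<d^*(s_i)$. This gives both $d(s_i,u)<r^+(s_i)$ and $d(s_i,u)+r^-(t)<d(s_i,t)$. Its non-core out-probes thus lie in $N^+(s_i,t)$. By Lemma 4.4, they contribute at most $k\lambda W$ to $\mathbb E[\mathbf 1_{\rm light}\cdot\text{cost}]$. Adding the three contributions proves (3). ∎

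**Proof of Theorem 4.10.** A round performs $O(kJ(k+W\log k))$ operations. Each takes time $O(\log(W/(\varepsilon\delta)))$. Summing over rounds as in the proof of Theorem 4.8 gives $O((k\tau+k^2)\Lambda^3)$, which is the first bound.

For the second, let $j=\lfloor\sqrt\lambda\,n\rfloor+1\le n/2$. Choose two disjoint random sets of $j$ nodes. Mark the out-degree probes of the first and the in-degree probes of the second. This captures at least $j^2>\lambda n^2$ pairs, so $1\le\mathbb E\,q(M)\le\tau j/n$. If $\varepsilon\ge n^{-2}$, it follows that $\tau\ge1/(2\sqrt\varepsilon)$. Then $1/(\eta\varepsilon)\le2\tau/(\eta\sqrt\varepsilon)$, and (1) completes the proof. ∎

### A.5 Proofs of Section 5

**Proof of Theorem 5.1.** Fix a large integer $D$, depending on $\gamma$, and let $R\to\infty$. Implied constants may depend on $D$ and $C$. Put
$$L=DR^7,\qquad\theta=\frac{2^{-D^2}}{4R^2},\qquad\varepsilon=\frac\theta{10}.$$

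*Step 1: partitions.* There are partitions $\mathcal P_1,\dots,\mathcal P_R$ of $[L]$ into parts of size $D$ with the following property.

> (P) For every $I\subseteq[L]$ with $|I|\le R$, at most $2|I|$ of the partitions put two elements of $I$ in one part.

To see this, choose the partitions independently and uniformly. One partition puts two elements of a given $I$ together with probability at most $R^2D/L=R^{-5}$. So (P) fails with probability at most
$$\sum_{j\ge1}L^jR^{2j}R^{-10j}=\sum_{j\ge1}(D/R)^j<1.$$

*Step 2: the graphs.* For each $a\in[L]$ there are nodes $x'_a,x_a,y_a,y'_a$. We call $x_a$ a *row* and $y_a$ a *column*.

Each block $i\in[R]$ has a *centre* $v_i$, $R^2$ *source gates* and $R^2$ *target gates*. For each of its source gates and each part $X\in\mathcal P_i$, it has $L$ *sources* with that gate and part. *Targets* are defined in the same way. There are $N=R^3L^2/D$ sources and $N$ targets, which together we call *terminals*.

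Given $\Gamma\in\{0,1\}^{L\times L}$, the edges are as follows.

| Edge | Length |
|---|---|
| source → its gate; target gate → each of its targets | 1 |
| source gate → each target gate of a different block | 8 |
| source gate of block $i$ → $v_i$; $v_i$ → target gate of block $i$ | 5 |
| source with part $X$ → $x'_a$ for $a\in X$; $y'_c$ → target with part $Y$ for $c\in Y$ | 1 |
| $x'_a\to x_a$; $y_c\to y'_c$ | 4 |
| $x_a\to y_c$ for all $a,c$ | 1 if $\Gamma_{ac}=1$, otherwise 3 |

Then $n=(2+o(1))N=\varepsilon^{-O(1)}$ and $|E|=O(n)$. The out-lists of rows and the in-lists of columns are ordered independently and uniformly at random. All other lists are fixed.

A *minor of block $i$* is a submatrix $X\times Y$ of $\Gamma$ with $X,Y\in\mathcal P_i$. A source and a target in different blocks are at distance $10$. In the same block $i$ they are at distance $11$ if their minor contains a one. Otherwise their unique shortest path has length $12$ and passes through $v_i$.

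Pairs with a non-terminal endpoint form a fraction $O(R^{-3})$. If $z_i$ is the fraction of all-zero minors of block $i$, then
$$b(v_i)=(1+o(1))\frac{z_i}{4R^2}+O(R^{-3}).$$
Terminals have centrality $0$. Every other node that is not a centre serves only a fraction $O(R^{-3})$ of the sources or of the targets, so its centrality is $O(R^{-3})$.

Under the *null* distribution, $\Gamma$ is uniform. Under the $i$-th *planted* distribution, it is uniform subject to every minor of block $i$ having an even sum. This doubles the probability that such a minor is all zero. By Hoeffding's inequality and a union bound, with probability $1-o(1)$,
$$\max_vb(v)=(1+o(1))\theta\ \text{ (null)},\qquad\max_vb(v)\ge(2-o(1))\theta\ \text{ (planted)}. \tag{4}$$
A $(1/10,\varepsilon)$-approximation of the maximum is below $1.5\theta$ in the first case and above it in the second.

*Step 3: verification is cheap.* For any of these graphs and a large constant $A$, assign weights as follows.

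- Weight $1$ goes to the out-probes of source gates, centres, and all $x'_a$ and $y_c$. It also goes to the in-probes of target gates, centres, and all $y'_c$ and $x_a$.
- Weight $R^3/N$ goes to every probe of a terminal.
- Weight $A\sqrt R/L$ goes to the out-probes of rows and the in-probes of columns.

All other probes have weight $0$. The total is $O(AL\sqrt R)$.

Let $q(M)<1$. Then no probe of weight $1$ is marked, and fewer than $N/R^3$ terminals own a marked probe. Fewer than $L/(A\sqrt R)$ rows are out-marked, and the same bound holds for in-marked columns.

All but a fraction $O(R^{-3})$ of the pairs $(s,t)$ join two terminals without marked probes. Consider such a pair. It is uncaptured unless $s$ is a source and $t$ a target, since otherwise one of the two radii is infinite. For a source, $r^+(s)=5$ if one of its $D$ rows is out-marked, and $r^+(s)\ge9$ otherwise. Targets are symmetric. As $d(s,t)\le12$, capture requires both radii to equal $5$ and both terminals to be in one block.

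In each block, at most a fraction $D/(A\sqrt R)$ of the sources have radius $5$, and likewise for targets. Hence
$$\phi(M)\le\frac1R\cdot\frac{D^2}{A^2R}+O(R^{-3})\le\frac\varepsilon C$$
for large $A$ and $R$. By Theorem 4.2, $\mathrm{OPT}_{\varepsilon/C}(G)=O(L\sqrt R)$.

*Step 4: search is expensive.* The random lists are uniformly ordered and independent of $\Gamma$. By relabelling positions as they are requested, we may assume that the algorithm reads each of them from the front.

Let $\beta=L^{-3/(D-1)}$. Call an entry $(a,c)$ *early* if it lies in the first $\beta L$ positions of the list of $x_a$ or of $y_c$. Each entry is early with probability at most $2\beta$, independently for entries in distinct rows and columns. Let $\mathcal E$ be the event that no minor of any block has $D-1$ early entries in distinct rows and columns. It fails with probability $O(RL^2\beta^{D-1})=o(1)$.

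Consider the first $T=\lfloor\beta LR/100\rfloor$ probes under the null distribution. Let $I$ be the set of indices of rows and columns whose random list is read beyond position $\beta L$. Then $|I|\le R/100$.

By (P), in all but $R/50$ blocks every part contains at most one index of $I$. A minor of such a block has a $(D-1)\times(D-1)$ submatrix that avoids $I$. Its entries can be seen only if they are early. So on $\mathcal E$, no minor of such a block is seen completely. Hence there is a fixed block $i$ for which some minor is seen completely with probability at most $1/50+o(1)$.

Any proper subset of the entries of a uniform even-sum minor consists of independent fair bits. The null run and the $i$-th planted run can therefore be coupled to agree until the last entry of a minor of block $i$ is read. By (4), the answer is below $1.5\theta$ with probability at least $0.9-o(1)$ in the null run, and at most $0.1+o(1)$ in the planted run. So the null run stops within $T$ probes with probability at most $0.1+0.1+0.02+o(1)$.

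It follows that some null graph satisfying (4) has expected cost at least $T/2$. On this graph the ratio to $\mathrm{OPT}_{\varepsilon/C}$ is
$$\Omega\big(\beta\sqrt R\big)=\Omega\big(R^{1/2-21/(D-1)}\big).$$
Since $R=\Theta(\varepsilon^{-1/2})$, this exceeds $\varepsilon^{-1/4+\gamma}$ once $D$, and then $R$, are large enough. ∎

**Proof of Proposition 5.2.** Create three nodes for each input vector, one node for each coordinate, and a node $v$. Add edges of length $1$ from each vector of the first set to its nonzero coordinates, and from each coordinate to the vectors of the second set that are nonzero there. Add edges of length $2$ from the first set to $v$ and from $v$ to the second set. Pad with isolated nodes until $|E|\le n$. Then $n=N^{1+o(1)}$.

Take $\varepsilon=n^{-2}$. If there is no orthogonal pair, $b(v)=0$. Otherwise $b(v)\ge9\varepsilon$. A $(1/2,\varepsilon)$-approximation separates the two cases. Reading the whole graph shows that $\mathrm{OPT}_{\varepsilon/C}(G)=O(n)$. The assumed algorithm would therefore decide the instance in expected time $N^{2-2\gamma+o(1)}$, contradicting the hypothesis. ∎
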